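# Sharp Iteration Bounds and Second Order Limit Points for a Family of Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen the convergence theorem of Shultz, Schnabel and Byrd for their family of trust region algorithms. The objective is bounded below and has a bounded, uniformly continuous Hessian. The model uses this Hessian, and the steps achieve a fraction of the decrease available along the gradient and along negative curvature.

For a Lipschitz Hessian, every member of the family reaches a point with gradient norm at most $\varepsilon_g$ and curvature at least $-\varepsilon_H$ in $O(\varepsilon_g^{-2}+\varepsilon_H^{-3})$ iterations. This is sharp for the family and replaces the known bound $O(\varepsilon_g^{-2}\varepsilon_H^{-1}+\varepsilon_H^{-3})$. If the radius is updated in the traditional way, with growth by a fixed factor, the new bound counts all iterates that miss the tolerances.

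We also remove the assumption that the iterates converge. Suppose a small radius $\Delta$ must grow by at least $\psi(\Delta)$ after a very successful step, where $\psi$ is nondecreasing and $0\le\psi(\Delta)\le\Delta$. Then all limit points are guaranteed to be second order stationary if and only if $\int_0^1 s\,ds/\psi(s)<\infty$. Finally, we give a step selection strategy that provides this guarantee with no growth of the radius.

## 1. Introduction

We consider trust region algorithms for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable and bounded below, and its Hessian is bounded.

Shultz, Schnabel and Byrd [1982], cited below as SSB, introduced a schema that leaves the step and the radius largely unspecified. Their Theorem 2.2 shows that the gradients tend to zero, and gives conditions for quadratic convergence. It also shows that, when negative curvature is used and the iterates converge, the Hessian at the limit is positive semidefinite. We determine how long such an algorithm can take to reach an approximate second order point, and what happens when its iterates do not converge.

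On the first question, Cartis, Gould and Toint [2012] proved the bound $O(\max(\varepsilon_g^{-2}\varepsilon_H^{-1},\varepsilon_H^{-3}))$ for Lipschitz Hessians. Xu, Roosta and Mahoney [2020] extended it to inexact Hessians, and Rieussec and Bastin [2026] to a wide class of radius rules. The better bounds known to us require changing the algorithm. Curtis, Lubberts and Robinson [2018] tie the radius to the gradient or the least eigenvalue, Gratton, Royer and Vicente [2020] decouple the first and second order steps, and Curtis, Robinson and Samadi [2017] alter both acceptance and radius update. The first of these papers leaves open whether its results hold with a traditional update. Gratton, Sim and Toint [2024] refine the standard bounds from $O(\cdot)$ to $o(\cdot)$ for a fixed function, without changing the exponents.

We remove the factor $\varepsilon_H^{-1}$ for the whole SSB family. For the common choice $\varepsilon_H=\sqrt{\varepsilon_g}$, the exponent drops from $5/2$ to $2$. For the traditional updates defined in Section 2, we also bound the total number of iterates that miss the tolerances, as Curtis, Lubberts and Robinson do for their modified method.

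On the second question, Moré and Sorensen [1983] obtain one second order limit point. Conn, Gould and Toint [2000, Section 6.6] show that all limit points are second order stationary if very successful steps enlarge the radius by a fixed factor. Conn, Scheinberg and Vicente [2009] require that enlargement only when the radius is small relative to a criticality measure. We do not claim as new that the conclusion can fail without growth. Our contributions are the exact amount of growth required, and step selection strategies that require none.

Section 2 states and proves the main theorem. Sections 3 and 4 describe radius strategies and step strategies to which it applies. Section 5 shows that the iteration bound and the growth condition are sharp.

Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- $g$ and $H$ are the gradient and Hessian of $f$, and $f_k,g_k,H_k$ are values at the iterate $x_k$.
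- $\lambda_1(B)$ is the least eigenvalue of $B$, $\nu(B)=\max(0,-\lambda_1(B))$, and $\nu_k=\nu(H_k)$.
- $F=f_1-\inf f$.
- A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We say $H$ has modulus $\omega$ if $\|H(x)-H(y)\|\le\omega(\|x-y\|)$ for all $x,y$. Every uniformly continuous $H$ on $R^n$ has one.

## 2. Global Convergence and Complexity of a General Trust Region Algorithm

At iteration $k$ the algorithm has a symmetric matrix $B_k$ and, for each $\Delta>0$, a trial step $p_k(\Delta)$ with $\|p_k(\Delta)\|\le\Delta$. The step may depend on earlier iterations. Write

$$ared_k(\Delta)=f_k-f(x_k+p_k(\Delta)),\qquad pred_k(\Delta)=-g_k^Tp_k(\Delta)-\tfrac12p_k(\Delta)^TB_kp_k(\Delta).$$

We say that $\Delta$ *fails* at iteration $k$ if $ared_k(\Delta)<\eta_2\,pred_k(\Delta)$.

**Algorithm 2.1**

0) Choose $\gamma_1,\eta_1,\eta_2\in(0,1)$, $\Delta_0>0$, $x_1\in R^n$, and a nondecreasing function $\psi$ with $0\le\psi(\Delta)\le\Delta$. Set $k=1$.

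1) Compute $f_k$, $g_k$ and $B_k$.

2) Find $\Delta_k>0$ and $p_k=p_k(\Delta_k)$ such that $ared_k(\Delta_k)\ge\eta_1\,pred_k(\Delta_k)$ and at least one of the following holds:

   - i) $\Delta_k\ge\min(\Delta_{k-1}+\psi(\Delta_{k-1}),\Delta_0)$;
   - ii) some $\Delta\le\Delta_k/\gamma_1$ fails at iteration $k$ or at iteration $k-1$;
   - iii) $B_{k-1}$ is positive semidefinite, $B_{k-1}p_{k-1}=-g_{k-1}$, and $\|p_{k-1}\|\le\Delta_k/\gamma_1$.

3) Set $x_{k+1}=x_k+p_k$, increase $k$ by one, and return to 1).

For $k=1$, only i) and failure at iteration 1 are available. Every run of the SSB schema is a run of Algorithm 2.1 with $\psi=0$. Alternative iii) allows the radius to be based on the length of an interior Newton step, which SSB exclude.

We call the radius strategy *traditional* if $\psi(\Delta)=\gamma\Delta$ for some $\gamma\in(0,1]$, and a failure at iteration $k-1$ is used in ii) only for a radius $\Delta\ge\|p_{k-1}\|$.

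The first three conditions on the steps are those of SSB, with the two constants of the first merged.

**Condition #1.** There is $c_1>0$ such that $pred_k(\Delta)\ge c_1\|g_k\|\min(\Delta,\|g_k\|/\|B_k\|)$ for all $k$ and $\Delta$.

**Condition #2.** There is $c_2>0$ such that $pred_k(\Delta)\ge c_2\,\nu(B_k)\Delta^2$ for all $k$ and $\Delta$.

**Condition #3.** If $B_k$ is positive definite and $\|B_k^{-1}g_k\|\le\Delta$, then $p_k(\Delta)=-B_k^{-1}g_k$.

The fourth condition asks that, while there is negative curvature, the steps keep increasing a slowly varying component of the gradient. Section 4 gives steps that satisfy it on every run.

**Condition #4.** For each $\varepsilon>0$ there are $b,K,\delta>0$ with the following property. Every $m$ with $\nu_m\ge\varepsilon$ lies in a block of indices $l\le k<l'$, where $l'\le\infty$, on which there are orthogonal projectors $P_k$ such that:

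- a) $\nu_k\ge\varepsilon/2$ and $\|P_k(g_k+H_kp_k)\|\ge\|P_kg_k\|+b\Delta_k$ throughout the block;
- b) $\|P_{k+1}-P_k\|\le K\Delta_k$ when $k$ and $k+1$ are in the block;
- c) if $l'<\infty$, then $\sum_{l\le k<l'}\Delta_k\ge\delta$.

Put

$$a=(1-\eta_2)\min(c_1,c_2,\tfrac12),\qquad r(\varepsilon)=\min\big(\omega^{-1}(a\varepsilon/2),\Delta_0\big),\qquad \Theta(\Delta)=\int_0^\Delta\frac{s\,ds}{\psi(s)}.$$

We omit $c_2$ from $a$ when Condition #2 is not assumed, and read $s/0$ as $\infty$. In the theorem, $C$ depends only on $\gamma_1,\eta_1,\eta_2,c_1,c_2$ and, for a traditional strategy, $\gamma$.

**Theorem 2.2**

Let $f$ be twice continuously differentiable and bounded below, with $\|H(x)\|\le\beta$ for all $x$. Let $\{x_k\}$ be generated by Algorithm 2.1, with $\|B_k\|\le\beta$ and with steps satisfying Condition #1.

**I.** $g_k\to0$. For a traditional strategy,

$$\sum_k\|g_k\|\min(\|g_k\|/\beta,\Delta_0)\le CF.$$

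For the remaining parts, assume also Condition #2 and that $H$ has modulus $\omega$.

**II.** Let $\varepsilon_g>0$ and $0<\varepsilon_H\le\beta$, and suppose $\|B_k-H_k\|\le a\varepsilon_H/4$ for all $k$. If each of $x_1,\dots,x_N$ has $\|g_k\|>\varepsilon_g$ or $\nu_k>\varepsilon_H$, then

$$N\le CF\max\Big(\frac{\beta}{\varepsilon_g^2},\ \frac1{\varepsilon_H\,r(\varepsilon_H)^2}\Big).$$

**III.** If $B_k=H_k$ for all $k$ and $\Theta(1)<\infty$, then $\nu_k\to0$. If in addition the strategy is traditional, then

$$\sum_k\nu_k\,r(\nu_k)^2\le CF.$$

**IV.** If $B_k=H_k$ for all $k$ and Condition #4 holds, then $\nu_k\to0$ for every $\psi$, including $\psi=0$.

In particular, under III or IV every limit point has zero gradient and a positive semidefinite Hessian.

**Proof:**

The values $f_k$ decrease to a limit $f_*$, and

$$\eta_1\sum_k pred_k(\Delta_k)\le F. \tag{2.1}$$

Call $k$ a *reset* if alternative i) does not hold at $k$. If $k$ is not a reset, then $\Delta_k\ge\min(\Delta_{k-1},\Delta_0)$. All four parts rest on the following description of resets.

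**Lemma.** Let $k$ be a reset and $D=\Delta_k/\gamma_1$. There is $j\in\{k-1,k\}$ with

$$a\|g_j\|\le\beta D. \tag{2.2}$$

If Condition #2 holds, $H$ has modulus $\omega$, and $\|B_i-H_i\|\le e$ for all $i$, then the same $j$ satisfies

$$a^2\|g_j\|^2\le\beta(\omega(D)+e)D^2,\qquad a\nu_j\le\omega(D)+2e. \tag{2.3}$$

For a traditional strategy, also $\|x_k-x_j\|\le D$.

*Proof of the lemma:* Suppose first that $\Delta\le D$ fails at iteration $j$. Let $E$ be the maximum of $\|H(x)-B_j\|$ along the trial step. Then $E\le2\beta$, and under the additional hypotheses $E\le\omega(D)+e$. Taylor's theorem gives

$$(1-\eta_2)\,pred_j(\Delta)<pred_j(\Delta)-ared_j(\Delta)\le\tfrac12E\Delta^2.$$

By Condition #1, either $a\|g_j\|^2\le\frac12\beta E\Delta^2$ or $a\|g_j\|\le\frac12E\Delta$. In both cases

$$a^2\|g_j\|^2\le\tfrac12\beta ED^2. \tag{2.4}$$

This gives (2.2) and the first half of (2.3). Condition #2 gives $a\,\nu(B_j)\le E/2$, and $\nu_j\le\nu(B_j)+e$ gives the second half. If the strategy is traditional and $j=k-1$, then $\|x_k-x_j\|\le\Delta\le D$.

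Suppose instead that iii) holds. Take $j=k$, and let $E$ be the maximum of $\|H(x)-B_{k-1}\|$ along $p_{k-1}$. It obeys the same two bounds. Since $g_k=g_k-g_{k-1}-B_{k-1}p_{k-1}$, we have $\|g_k\|\le ED$, and (2.4) follows from $a\le\frac12$. Since $B_{k-1}$ is positive semidefinite, $\nu_k\le E$. This proves the lemma.

For a traditional strategy, the lemma yields a lower bound on every radius in terms of the current iterate. Suppose $\Delta_k<\Delta_0$. Let $l\le k$ be the last index that is a reset or has $\Delta_l\ge\Delta_0$; the index 1 has one of these properties. For $l\le i<k$ we have $\Delta_{i+1}\ge(1+\gamma)\Delta_i$. Hence $\Delta_l\le\Delta_k<\Delta_0$, so $l$ is a reset, and $\sum_{l\le i<k}\Delta_i\le\Delta_k/\gamma$.

Let $j$ be the index supplied by the lemma at $l$, and put $M=1/\gamma_1+1/\gamma$. Both $\Delta_l/\gamma_1$ and $\|x_k-x_j\|$ are at most $M\Delta_k$. Therefore

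$$\|g_k\|\le\|g_j\|+\beta M\Delta_k\le2\beta M\Delta_k/a.$$

Under the hypotheses of III we may take $e=0$, and likewise $\nu_k\le\nu_j+\omega(M\Delta_k)\le2\omega(M\Delta_k)/a$. Including the case $\Delta_k\ge\Delta_0$, we obtain for every $k$, respectively,

$$\Delta_k\ge\min\Big(\frac{a\|g_k\|}{2M\beta},\Delta_0\Big)\qquad\text{and}\qquad\Delta_k\ge\frac{r(\nu_k)}M. \tag{2.5}$$

*Proof of I:* For $g_k\to0$ we follow the argument of SSB. Let $\|g_m\|=2\varepsilon>0$. On the closed ball of radius $\varepsilon/\beta$ about $x_m$ we have $\|g\|\ge\varepsilon$, so each iterate in the ball has

$$pred_k(\Delta_k)\ge c_1\varepsilon\min(\Delta_k,\varepsilon/\beta).$$

If all later iterates stayed in the ball, (2.2) would bound the radii away from zero, contradicting (2.1). So the iterates leave the ball, and the radii used until then sum to at least $\varepsilon/\beta$. It follows that $f_m-f_*\ge\eta_1c_1\varepsilon^2/\beta$, and hence $g_m\to0$.

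The bound on the sum follows from (2.1), Condition #1, and the first inequality in (2.5).

*Proof of II:* Put $e=a\varepsilon_H/4$ and $r=r(\varepsilon_H)$, and let $s>0$ solve

$$\beta(\omega(s)+e)s^2=a^2\varepsilon_g^2.$$

Set $d=\min(r,s)$ and $\mu=\min(\varepsilon_g^2/\beta,\ \varepsilon_Hr^2)$.

Let $k\le N$ be a reset, and apply (2.3). If $\|g_j\|>\varepsilon_g$, then $D>s$. Otherwise $\nu_j>\varepsilon_H$, so $\omega(D)>a\varepsilon_H/2$ and $D>r$. Since $\Delta_0\ge d$, induction gives

$$\Delta_k\ge\gamma_1d\qquad(k\le N).$$

We claim that

$$\varepsilon_Hd^2\ge a\mu\qquad\text{and}\qquad\varepsilon_g\min(d,\varepsilon_g/\beta)\ge a\mu. \tag{2.6}$$

The first inequality is clear if $d=r$. If $d=s<r$, then $\omega(s)+e\le a\varepsilon_H$, and the equation for $s$ gives $\varepsilon_Hs^2\ge a\varepsilon_g^2/\beta$. The second is clear if $d\ge\varepsilon_g/\beta$. Otherwise $\varepsilon_gd\ge\beta d^2\ge\varepsilon_Hd^2$, and it follows from the first.

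Now let $k\le N$. If $\|g_k\|>\varepsilon_g$, Condition #1 and (2.6) give $pred_k(\Delta_k)\ge c_1\gamma_1a\mu$. If $\nu_k>\varepsilon_H$, then $\nu(B_k)\ge\varepsilon_H/2$, and Condition #2 gives $pred_k(\Delta_k)\ge\frac12c_2\gamma_1^2a\mu$. By (2.1),

$$N\le\frac{2F}{\eta_1a^2\gamma_1^2\,\mu}.$$

*Proof of III:* Since $\Theta(1)<\infty$ and $\psi$ is nondecreasing, $\psi$ is positive on $(0,\infty)$. For $s\in[\Delta,\Delta+\psi(\Delta)]$ we have $\psi(s/2)\le\psi(\Delta)$. Therefore

$$\Delta'\ge\Delta+\psi(\Delta)\quad\text{implies}\quad\Delta\le\int_\Delta^{\Delta'}\frac{s\,ds}{\psi(s/2)}. \tag{2.7}$$

Given $\varepsilon>0$, let $R=\omega^{-1}(\varepsilon/2)$, and choose $\rho\in(0,\Delta_0]$ with

$$\omega(\rho/\gamma_1)<a\varepsilon/2,\qquad\rho+4\Theta(\rho/2)\le R.$$

Suppose $\nu_m\ge\varepsilon$, and let $U$ be the closed ball of radius $R$ about $x_m$. On $U$ we have $\nu(H(x))\ge\varepsilon/2$. We claim that some $k\ge m$ has $x_k\in U$ and $\Delta_k\ge\rho$.

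Assume not. Suppose inductively that $x_m,\dots,x_k\in U$ and that $\Delta_{i+1}\ge\Delta_i+\psi(\Delta_i)$ for $m\le i<k$. These radii are less than $\rho$, so (2.7) gives

$$\sum_{i=m}^k\Delta_i\le\int_0^\rho\frac{s\,ds}{\psi(s/2)}+\rho=4\Theta(\rho/2)+\rho\le R.$$

Thus $x_{k+1}\in U$ and $\Delta_{k+1}<\rho$. By (2.3) with $e=0$ and the choice of $\rho$, the index $k+1$ is not a reset. As $\Delta_{k+1}<\Delta_0$, we get $\Delta_{k+1}\ge\Delta_k+\psi(\Delta_k)$, which continues the induction. But then $\Delta_k\ge(k-m)\psi(\Delta_m)$ for all $k\ge m$, contradicting $\Delta_k<\rho$.

The claim and Condition #2 give $f_m-f_*\ge\frac12\eta_1c_2\varepsilon\rho^2$. Since $\rho$ does not depend on $m$, only finitely many $m$ have $\nu_m\ge\varepsilon$.

The bound on the sum follows from (2.1), Condition #2, and the second inequality in (2.5).

*Proof of IV:* Suppose $\nu_m\ge\varepsilon$ for infinitely many $m$, and let $J=\{k:\nu_k\ge\varepsilon/2\}$. By (2.1) and Condition #2, $\Delta_k\to0$ along $J$. The set $J$ cannot contain all large $k$, since (2.3) would then bound the radii away from zero. So the block containing $m$ is finite, and its first index $l$ tends to infinity with $m$.

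Put $P_{l'}=P_{l'-1}$. For $l\le k<l'$,

$$\|P_{k+1}g_{k+1}\|\ge\|P_k(g_k+H_kp_k)\|-\omega(\Delta_k)\Delta_k-K\Delta_k\|g_{k+1}\|.$$

When $m$ is large, I shows that $\omega(\Delta_k)+K\|g_{k+1}\|\le b/2$ throughout the block. Hence $\|P_{k+1}g_{k+1}\|\ge\|P_kg_k\|+\frac12b\Delta_k$. Summing over the block gives $\|g_{l'}\|\ge b\delta/2$, which contradicts I. This completes the proof of Theorem 2.2. ∎

Suppose $B_k=H_k$ and $\omega(t)=Lt$. For $\varepsilon_H\le\min(\beta,2L\Delta_0/a)$, part II reads

$$N=O\big(F(\beta\varepsilon_g^{-2}+L^2\varepsilon_H^{-3})\big). \tag{2.8}$$

For a traditional strategy, I and III give $\sum_k(\|g_k\|^2+\nu_k^3)<\infty$. If also $\varepsilon_g\le\beta\Delta_0$, they show that (2.8) bounds the number of all indices with $\|g_k\|>\varepsilon_g$ or $\nu_k>\varepsilon_H$.

The gain in II comes from (2.3). The usual analysis uses only (2.2), which lets the radius fall to the order of $\varepsilon_g$. With an exact Lipschitz Hessian, a radius can fail at a point with $\|g\|>\varepsilon_g$ only if it is at least of order $\varepsilon_g^{2/3}$.

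Every tail of a run is again a run, possibly with a smaller $\Delta_0$. So for $B_k=H_k$, part II gives $\liminf_k\max(\|g_k\|,\nu_k)=0$, which contains the second order statement of SSB.

## 3. Some Radius Updating Strategies Covered by the Theorem

Let $\eta_1\le\eta_2$, and let $\Delta_0\le\Delta_{\max}$ be the first trial radius. The usual strategy treats a trial radius $\Delta$ as follows.

- If $ared<\eta_1\,pred$, it rejects the step and tries a radius in $[\gamma_1\Delta,\gamma_2\Delta]$, where $\gamma_1\le\gamma_2<1$.
- If $\eta_1\,pred\le ared<\eta_2\,pred$, it accepts the step and continues with a radius of at least $\gamma_1\Delta$.
- Otherwise it accepts the step and continues with a radius of at least $\min((1+\gamma)\Delta,\Delta_{\max})$.

This strategy is traditional. If a step was rejected at $x_k$, the last rejected radius gives ii). If none was, the second case gives ii) with $\Delta=\Delta_{k-1}$, and the third gives i).

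Many codes enlarge the radius only after a step to the boundary, or use $\max(\gamma_e\|p\|,\Delta)$ with $\gamma_e>1$ in the third case. These strategies are also traditional, provided every interior step is a Newton step for a positive semidefinite $B_k$. Such steps are covered by iii).

The theorem counts accepted steps. If the radius never grows by more than a factor $\gamma_3>1$, the usual strategy rejects at most

$$\frac{N\log\gamma_3+\log(\Delta_0/\Delta_N)}{\log(1/\gamma_2)}$$

steps in its first $N$ iterations. In part II, $\Delta_N\ge\gamma_1d\ge\gamma_1\sqrt{a\mu/\beta}$. So the number of function evaluations has the same order in the tolerances.

Part III allows much slower growth than a fixed factor. Near zero, $\psi(\Delta)=\Delta^\tau$ with $1\le\tau<2$ is sufficient, and so is $\psi(\Delta)=\Delta^2\log^2(1/\Delta)$. Theorem 5.2 shows that $\psi(\Delta)=\Delta^2\log(1/\Delta)$ is not.

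## 4. Some Step Selection Strategies That Need No Growth of the Radius

From now on $B_k=H_k$. The "optimal" step minimizes the model over $\|p\|\le\Delta$. It satisfies Conditions #1, #2 and #3. The best step along $-g_k$ of length at most $\Delta$ reduces the model by at least

$$\tfrac12\|g_k\|\min(\Delta,\|g_k\|/\|H_k\|). \tag{4.1}$$

For these facts see Section 4 of SSB.

The first strategy adds a gradient step to a negative curvature step, an idea going back to McCormick [1977] and Moré and Sorensen [1979]. The feature that matters here is that the direction is kept until the Hessian has changed appreciably.

**Algorithm 4.1 Persistent Negative Curvature Step**

a) If iteration $k-1$ used a pair $(q,l)$ and $\|H_k-H_l\|\le\nu_l/10$, use the same pair.

b) Otherwise, if $\nu_k>0$, set $l=k$ and choose a unit vector $q$ with $\|H_kq+\nu_kq\|\le\nu_k/10$. If $\nu_k=0$, use no pair and take the "optimal" step.

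c) When a pair is in use, choose the sign of $q$ so that $q^Tg_k\le0$. Let $s$ be the best step along $-g_k$ of length at most $\Delta/2$, and set $p_k(\Delta)=s+\frac12\Delta q$.

**Lemma 4.2**

Let $f$ be as in Theorem 2.2, and let $H$ have modulus $\omega$. On every run of Algorithm 2.1, the steps of Algorithm 4.1 satisfy Conditions #1–#4. Moreover, the iterations $l$ at which a new vector is chosen satisfy

$$\sum_l\nu_l\,\big(\omega^{-1}(\nu_l/10)\big)^2\le20F/\eta_1.$$

**Proof:** Suppose $(q,l)$ is in use at iteration $k$, and write $\nu=\nu_l$. Then $0.9\nu\le\nu_k\le1.1\nu$ and $\|H_kq+\nu q\|\le\nu/5$. Since $q^Ts\ge0$,

$$q^TH_ks\le\nu\Delta/10,\qquad q^TH_kq\le-4\nu/5.$$

Expanding the model and using (4.1), we obtain

$$pred_k(\Delta)\ge\tfrac14\|g_k\|\min\Big(\Delta,\frac{\|g_k\|}{\|H_k\|}\Big)+\tfrac12\Delta|q^Tg_k|+\tfrac1{20}\nu\Delta^2, \tag{4.2}$$

$$|q^T(g_k+H_kp_k(\Delta))|\ge|q^Tg_k|+\tfrac3{10}\nu\Delta. \tag{4.3}$$

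Thus Conditions #1 and #2 hold with $c_1=1/4$ and $c_2=1/22$. No pair is used when $H_k$ is positive definite, so Condition #3 holds.

For Condition #4, let $\nu_m\ge\varepsilon$. Take the block of iterations that use the same pair as $m$, and let $P_k=qq^T$. Then $\nu\ge\varepsilon/1.1$, so a) holds with $b=\varepsilon/4$, and b) holds with any $K$. If the block ends, then $\|H_{l'}-H_l\|>\nu/10$, so its radii sum to at least $R=\omega^{-1}(\nu/10)$. This gives c) with $\delta=\omega^{-1}(\varepsilon/11)$.

By part IV every block is finite. It remains to show that the predicted reductions in a block total at least $\nu R^2/20$; the last assertion then follows from (2.1). If some radius in the block is at least $R$, use (4.2).

Otherwise $\omega(\Delta_k)\le\nu/10$ throughout the block, and (4.3) gives $|q^Tg_{k+1}|\ge|q^Tg_k|+\nu\Delta_k/5$. With $S_k=\sum_{l\le i<k}\Delta_i$, we get $|q^Tg_k|\ge\nu S_k/5$. Then (4.2) gives

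$$pred_k(\Delta_k)\ge\tfrac1{20}\nu(S_{k+1}^2-S_k^2).$$

Summing and using $S_{l'}\ge R$ finishes the proof. ∎

For a Lipschitz Hessian the step need not remember anything. It is enough to use a box aligned with the eigenvectors, a shape also used by Martínez and Raydan [2015].

**Algorithm 4.3 Eigenvector Box Step**

a) If $\nu_k=0$, take the "optimal" step.

b) Otherwise let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H_k$, and minimize the model subject to $|v_i^Tp|\le\Delta/\sqrt n$ for all $i$.

**Lemma 4.4**

If $H$ has Lipschitz constant $L$, the steps of Algorithm 4.3 satisfy Conditions #1–#4 on every run of Algorithm 2.1.

**Proof:** The box lies in the ball of radius $\Delta$ and contains the ball of radius $\Delta/\sqrt n$. So Conditions #1 and #2 hold with $c_1=1/(2\sqrt n)$ and $c_2=1/(2n)$. Condition #3 holds by a).

Let $\nu_m\ge\varepsilon$ and $\kappa=\varepsilon/(8n)$. The interval $(-\varepsilon,-\varepsilon/2)$ contains at most $n-1$ eigenvalues of $H_m$, so some subinterval $(\theta-2\kappa,\theta+2\kappa)$ contains none. Let the block begin at $m$, and let $l'$ be the first later index with $\|H_{l'}-H_m\|>\kappa$. Then c) holds with $\delta=\kappa/L$.

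On the block, $\nu_k\ge\varepsilon-\kappa\ge\varepsilon/2$, and $H_k$ has no eigenvalue in $(\theta-\kappa,\theta+\kappa)$. Let $P_k$ be its spectral projector for the eigenvalues below $\theta$. It is nonzero. For two symmetric matrices with no eigenvalue in this interval, the $\sin\Theta$ theorem of Davis and Kahan [1970] bounds the difference of these projectors by $1/\kappa$ times the difference of the matrices, in norm. So b) holds with $K=L/\kappa$.

The minimization separates in the eigenvector coordinates. For an eigenvalue $\lambda_i<\theta$, the minimizer is a downhill endpoint of its interval. Writing $t_i=|v_i^Tg_k|$ and $h=\varepsilon\Delta_k/(2\sqrt n)$, we have

$$|v_i^T(g_k+H_kp_k)|=t_i+|\lambda_i|\Delta_k/\sqrt n\ge t_i+h.$$

Summing over these indices, $\sum(t_i+h)^2\ge\big((\sum t_i^2)^{1/2}+h\big)^2$. This gives a) with $b=\varepsilon/(2\sqrt n)$. ∎

## 5. Sharpness of the Iteration Bound and the Growth Condition

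The first result adapts the slow convergence constructions of Cartis, Gould and Toint [2010, 2012] to a general modulus. For Lipschitz or Hölder Hessians it matches part II up to a constant factor. For other moduli, the constant inside $\omega^{-1}$ also differs.

**Theorem 5.1**

There are absolute constants $c,K>0$ with the following property. Fix $\beta,\bar F>0$, a modulus $\omega$, and the parameters of a traditional strategy. For every sufficiently small $\varepsilon>0$, each of the following occurs on a run with the "optimal" step, for some smooth $f$ with $\|H\|\le\beta$, modulus $\omega$, and $F\le\bar F$.

a) The first $\lfloor c\bar F\beta/\varepsilon^2\rfloor$ iterates have $\|g_k\|>\varepsilon$.

b) The first $\lfloor c\bar F/(\varepsilon\,\omega^{-1}(K\varepsilon)^2)\rfloor$ iterates have $\nu_k>\varepsilon$.

**Proof:** Given a smooth $\phi$ with periodic derivative, multiply $\phi'$ by a cutoff and integrate. This gives a function $\phi_N$ that equals $\phi$ on $[0,N+2]$ and has zero derivative outside $[-1,N+3]$. Its first three derivatives are bounded independently of $N$, and its oscillation is $O(N)$.

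a) Choose $\phi$ with $\phi(t+1)=\phi(t)-1$ and $\phi(t)=-t+t^2/2$ near 0. Choose a smooth 2-periodic $\sigma$ with $|\sigma|\le1$ and $\sigma=(-1)^k$ near each integer $k$. Choose a smooth compactly supported $w$ with $|w(t)|\le|t|$ and $w(t)=t$ on $[-1,1]$. Put $\beta'=\beta/2$, $R=\Delta_0/2$, $A=4\varepsilon^2/\beta'$, and

$$f(u,v)=\tfrac12\beta'v^2+\varepsilon R\,w(v/R)\,\sigma(u/R)+A\,\phi_N(u/R).$$

The second and third derivatives of the last two terms are $O(\varepsilon)$. Since $\omega(t)\ge\omega(1)\min(t,1)$, the requirements on $H$ hold for small $\varepsilon$.

At $x_k=(kR,(-1)^k\varepsilon/\beta')$, for $1\le k\le N$,

$$g_k=(-A/R,\ 2(-1)^k\varepsilon),\qquad H_k=\mathrm{diag}(A/R^2,\beta').$$

The Newton step leads to $x_{k+1}$, has length at most $\Delta_0$ for small $\varepsilon$, and gives $ared=pred=A$. So we may take $\Delta_k=\Delta_0$. The first two terms of $f$ sum to at least $-\varepsilon^2/(2\beta')$, so $F$ is at most an absolute constant times $NA$. This proves a).

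b) Choose $\phi$ with $\phi(t+1)=\phi(t)-2$, $\phi(t)=-t-t^2$ near 0, and $\phi(1/2)=3$. Let $K$ bound $2|\phi_N''|$ and $|\phi_N'''|$. Put $R=\omega^{-1}(K\varepsilon)$ and $f(u)=\varepsilon R^2\phi_N(u/R)$. Over a distance $t$, the Hessian changes by at most $\omega(R)\min(t/R,1)\le\omega(t)$. It is bounded by $\beta$ for small $\varepsilon$.

At $x_k=kR$ we have $g_k=-\varepsilon R$ and $H_k=-2\varepsilon$, so $p_k(\Delta)=\Delta$. The radius $R/2$ fails, and the radius $R$ gives $ared=pred=2\varepsilon R^2$. Thus $\Delta_k=R$ is allowed by ii). Since $F$ is at most an absolute constant times $N\varepsilon R^2$, b) follows. ∎

The last result is the converse of the first assertion of part III.

**Theorem 5.2**

Suppose $\Theta(1)=\infty$, and let $\gamma_1,\eta_1,\eta_2,\Delta_0$ be arbitrary. There are a compactly supported $f\in C^\infty(R^3)$ and a bounded run of Algorithm 2.1 with the "optimal" step that has a limit point $x_*$ with $\lambda_1(H(x_*))=-1$.

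**Proof:** The run will repeatedly cross a region of negative curvature with very small steps. We use the characterization in Moré and Sorensen [1983]: a feasible $p$ is an "optimal" step exactly when, for some $\alpha\ge0$,

$$(H+\alpha I)p=-g,\qquad H+\alpha I\text{ is positive semidefinite},\qquad\alpha(\Delta-\|p\|)=0.$$

The step is unique if $H+\alpha I$ is positive definite.

*The parameters.* Let $\kappa=\gamma_1^{-1/2}>1$. For $i\ge1$ put $\varepsilon_i=2^{-i}$, $z_i=1/i$ and $d_i=1/(8i^2)$. Since $\Theta(1)=\infty$, we can choose $\delta_i\in(0,\varepsilon_i)$ so small that $\kappa^2\delta_i\le d_i$ and

$$\int_{\delta_i}^{\varepsilon_i}\frac{s\,ds}{\psi(s)}\ge4,\qquad(\kappa^4-\kappa^2)^2>\Big(\kappa^2+\frac{\kappa^5}5+\frac{\kappa^4-\kappa^2}2\Big)\delta_i. \tag{5.1}$$

*The function.* Use coordinates $(u,v,z)$. With $\zeta=z-z_i$, define

$$G_i(u,z)=\varepsilon_i\big(500-\kappa\delta_i^4u-\tfrac15u^5-\tfrac12\delta_i^3\zeta^2+\zeta^4\big),$$

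$$A_i(u,z)=G_i(4,z_i)+\varepsilon_i\big(4(u-4)+(z_i-z_{i+1})\zeta\big).$$

Let $\chi_1,\chi_2$ be smooth cutoffs with disjoint compact supports, equal to 1 near $[0,3]$ and near 4 respectively. Let $\chi$ be a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Set

$$G(u,z)=\sum_i\chi\Big(\frac{z-z_i}{d_i}\Big)\big(\chi_1(u)G_i(u,z)+\chi_2(u)A_i(u,z)\big).$$

The terms have disjoint supports. The derivatives of order $m$ of the $i$-th term are $O(2^{-i}i^{2m})$, so $G$ is smooth, and all its derivatives vanish on $z=0$.

Choose a smooth $h$ with $|h|\le1$, $h(3/2)=-1$, and $h=1$ outside $(1,2)$. Let $f$ be $G(u,z)+\frac12h(u)v^2$ multiplied by a smooth compactly supported cutoff equal to 1 on the ball of radius 10.

We now describe pass $i$, which starts at $(0,0,z_i)$ and ends at $(0,0,z_{i+1})$. Write $\varepsilon,\delta$ for $\varepsilon_i,\delta_i$. At $(u,0,z_i)$ with $0\le u\le3$,

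$$g=\big(-\varepsilon(\kappa\delta^4+u^4),0,0\big),\qquad H=\mathrm{diag}\big(-4\varepsilon u^3,\ h(u),\ -\varepsilon\delta^3\big).$$

*The reset.* At $u=0$ consider the radius $\delta/\gamma_1=\kappa^2\delta$. A multiplier $\alpha>\varepsilon\delta^3$ would give an interior step, which is impossible. So $\alpha=\varepsilon\delta^3$, and the "optimal" steps are

$$\big(\kappa\delta,\ 0,\ \pm\delta\sqrt{\kappa^4-\kappa^2}\big).$$

Both increase $f$, by the second inequality in (5.1). This radius therefore fails, and ii) permits the radius $\delta$.

*The crossing.* Define $t_0=\delta$, $t_{j+1}=t_j+\psi(t_j)$ and $u_j=t_0+\dots+t_{j-1}$, with $u_0=0$. Let $J$ be the first index with $u_J\ge2$. Since $t_{j+1}\le2t_j$ and $\psi$ is nondecreasing,

$$\int_{t_j}^{t_{j+1}}\frac{s\,ds}{\psi(s)}\le2t_j.$$

For $j<J$, the integral from $\delta$ to $t_j$ is thus at most $2u_j<4$. By (5.1), $t_j<\varepsilon$. In particular $2\le u_J<5/2$.

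Use the radius $t_j$ at $(u_j,0,z_i)$ for $j<J$, and the radius $4-u_J>2t_{J-1}$ at $(u_J,0,z_i)$. All these radii after the first satisfy i). At each of these points, $p=(\Delta,0,0)$ solves $(H+\alpha I)p=-g$ with

$$\alpha=\varepsilon(\kappa\delta^4+u^4)/\Delta+4\varepsilon u^3.$$

The matrix $H+\alpha I$ is positive definite:

- Clearly $\alpha>4\varepsilon u^3$.
- If $u\in(1,2)$, then $\Delta<\varepsilon$, so $\alpha>1\ge-h(u)$. Elsewhere $h(u)=1$.
- We have $\alpha=\kappa\varepsilon\delta^3$ at $u=0$ and $\alpha>4\varepsilon\delta^3$ afterwards.

So $p$ is the unique "optimal" step. At both ends of each step, $f$ agrees with $G_i(u,z_i)$, whose third derivative in $u$ is nonpositive. Hence $ared\ge pred$, the steps are accepted, and the run reaches $(4,0,z_i)$.

*The return.* At that point $H=\mathrm{diag}(0,1,0)$ and $g=-\varepsilon w$, where $w=(-4,0,z_{i+1}-z_i)$. Use the radius $\|w\|\ge4$. It is at least twice the previous radius, so i) holds. The unique "optimal" step is $w$, with $\alpha=\varepsilon$, and

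$$pred=\varepsilon\|w\|^2\le17\varepsilon,\qquad ared=\varepsilon\big(500-4\kappa\delta^4-\tfrac{1024}5-250\big)>41\varepsilon.$$

The step is accepted and begins pass $i+1$.

The run is bounded. In pass $i$ it crosses $0\le u\le2$ with steps shorter than $2^{-i}$, so $x_*=(3/2,0,0)$ is a limit point. There $H(x_*)=\mathrm{diag}(0,-1,0)$. ∎

On this function, Algorithms 4.1 and 4.3 have only second order stationary limit points, whatever $\psi$ is. The "optimal" step lacks this guarantee although it achieves the greatest model decrease.
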